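\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\eF}{\varepsilon_{\mathrm F}}
\newcommand{\eS}{\varepsilon_{\mathrm S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rms}{\operatorname{rms}}

\begin{document}

\title{\bf Minimax Estimation of Spatially Varying Tails under Max-Stable Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Environmental extremes are mapped by pooling short records from many stations. Dependence between stations is commonly thought to reduce the effective sample size, and the tail shape is often held constant because it is considered hard to estimate. We determine the minimax rates for spatially varying extreme value parameters from $n$ censored Brown--Resnick fields on a grid of $d$ stations. The rates are exact up to constants, uniformly in the range of dependence, for $n\gtrsim\log d$. There are two effective sample sizes. The frequency of exceedances is governed by the number of nearly independent regions. The scale and shape of exceedances can be estimated at the rate available from $d$ independent stations, and faster when records are long. An unknown range costs one common factor, which is estimated at a parametric rate and does not affect the tail endpoint. A spatial partitioning estimator attains the rates without evaluating any max-stable density. On a fixed domain, estimating equations built under working independence cannot attain them.
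\end{abstract}

\section{Introduction}

Return level maps are estimated from stations that are struck by the same storms. In the standard model for such data, generalized extreme value (GEV) parameters vary smoothly over a max-stable process (MSP). This paper determines how accurately those parameters can be estimated under Brown--Resnick dependence. It provides (i) a spatial partitioning estimator that uses dependence to learn the marginal tails, (ii) matching minimax lower bounds, and (iii) a limit on what working independence can achieve.

The station-year method of hydrology treats $n$ years at $d$ stations as $nd$ observations. Intersite dependence is known to erode the benefit of regional averaging (Stedinger, 1983; Hosking and Wallis, 1988; Buishand, 1991), and it is customary to replace $d$ by a smaller effective number of stations. Spatially varying GEV models are often fitted under working independence (Sass et al., 2021). Hector and Reich (2022) made it feasible to fit them jointly with an MSP, by combining censored pairwise likelihoods over spatial blocks. Their aim was to exploit dependence when estimating marginal surfaces. Their theory fixes the numbers of stations and basis functions, so it does not say how much can be gained. They also keep the shape parametric because it is difficult to estimate.

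We describe the tail at a station by three parameters. Storms exceed a threshold at rate $e^{-m}$, and their excesses are generalized Pareto with scale $\tau$ and shape $\xi$. The stations fill the unit square, the three surfaces have smoothness $\beta\ge2$, and the MSP has range of order $\phi\le1$ and smoothness $\alpha\in(0,2)$. Put
\[
\nu=\max(1,d\phi^2),\qquad d_e=d/\nu .
\]
Thus $\nu$ is the number of stations within one range, and $d_e$ is the usual effective number of stations. Define a frequency rate and a size rate,
\begin{equation}\label{e:rates}
\eF=\min\Big\{(nd_e)^{-\frac{\beta}{2\beta+2}},\ n^{-\frac12}\Big\},\qquad
\eS=\min\Big\{(nd)^{-\frac{\beta}{2\beta+2}},\ n^{-\frac12}\nu^{-\frac{\alpha}{4+2\alpha}}\Big\}.
\end{equation}
We prove that the minimax mean absolute errors at a station have the following orders.
\begin{center}
\begin{tabular}{lcc}
\toprule
Target & Known range & Unknown range\\
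\midrule
Frequency parameter $m$ & $\eF$ & $\eF$\\
Scale $\tau$ and shape $\xi$ & $\eS$ & $\eS+(nd_e)^{-1/2}$\\
Ratio $\xi/\tau$, which determines the endpoint & $\eS$ & $\eS$\\
\bottomrule
\end{tabular}
\end{center}
The first term in $\eS$ is the rate of Stone (1980) for $nd$ independent observations, and it does not involve $\phi$. The second term improves on the rate $n^{-1/2}$ that independent stations give for long records. In terms of rates, the shape is never harder to map than the frequency, and it can be much easier.

The estimator rests on two observations. First, a small block is usually covered by a single storm. A correctly standardized field then has a roughness that does not depend on its level, and every station in the block helps to measure it. Second, the maximum of two years has the law of one year shifted upwards. Comparing the roughness of the two gives exactly unbiased estimating equations, whatever happens on blocks shared by several storms.

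Reading a scale from small increments is classical for diffusions (Florens-Zmirou, 1993) and Gaussian fields (Istas and Lang, 1997; Anderes and Stein, 2008). Robert (2020) and Chenavier and Robert (2025) studied the increments of Brown--Resnick processes with known margins. They showed that boundaries between storms produce local time terms, which slow down composite likelihood estimators of the dependence parameters. Einmahl and Lin (2006) estimated a shape function at the single-station rate. The change of regime in $\eF$ resembles the one found by Cai and Yuan (2011) for functional means. To our knowledge, minimax rates for GEV surfaces under max-stable dependence have not been obtained before.

Section \ref{s:setup} gives the model and Section \ref{s:method} the estimator. Lower bounds are in Section \ref{s:lower}, and limitations are discussed in Section \ref{s:disc}. Conditions and proofs are in the appendices.

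\section{Problem Set-up}\label{s:setup}

\subsection{The Max-Stable Process}

Let $W$ be a centered continuous Gaussian field on $\mathbb R^2$ with $\Var\{W(s)-W(s')\}=2\gamma(s-s')$, where $\gamma(s)=(|s|/\phi_0)^\alpha$. Put $V_s(\cdot)=W(\cdot)-W(s)-\gamma(\cdot-s)$. Let $\Lambda$ be the image of the measure $e^{-y}dy\otimes\mathrm{Law}(V_s)$ under $(y,V)\mapsto y+V$. By the Cameron--Martin formula, $\Lambda$ does not depend on $s$.

We call the points $z_1,z_2,\ldots$ of a Poisson process with intensity $\Lambda$ storms. Their maximum $Z=\max_jz_j$ is the Brown--Resnick process (Brown and Resnick, 1977; Kabluchko et al., 2009). It is stationary and has standard Gumbel margins. For an independent copy $Z'$,
\begin{equation}\label{e:ms}
\max(Z,Z')-\log2\ \text{ has the same law as }\ Z .
\end{equation}

\subsection{Model and Risk}

Let $Y(s)=\mu(s)+\sigma(s)\{e^{\xi(s)Z(s)}-1\}/\xi(s)$, with the usual limit at $\xi=0$. As in Hector and Reich (2022), values below a threshold $u(s)$ are censored. We observe $n$ independent copies of the excess $X=(Y-u)_+$ on a grid $\mD\subset[0,1]^2$ with $d$ stations and spacing $\Delta=d^{-1/2}$. With $\tau=\sigma+\xi(u-\mu)$ and $m=\xi^{-1}\log(\tau/\sigma)$,
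\[
X(s)=\frac{\tau(s)}{\xi(s)}\Big[\exp\big\{\xi(s)(Z(s)-m(s))_+\big\}-1\Big].
\]
It is convenient to write $\lambda=\log\tau$, $\kappa=\xi/\tau$ and $\theta=(m,\lambda,\kappa)$. When $\xi<0$, the upper endpoint of $Y$ is $u-1/\kappa$. The standardizing map is
\[
G(\theta,x)=m+e^{-\lambda}\kappa^{-1}\log(1+\kappa x),
\]
with $G=\infty$ if $1+\kappa x\le0$. It satisfies $G\{\theta(s),X(s)\}=\max\{Z(s),m(s)\}$.

Conditions (C1)--(C3) are listed in Appendix \ref{a:cond}. The surfaces $(m,\tau,\xi)$ are $\beta$-H\"older with values in a compact box $\mK$. The range is \emph{known} if $\phi_0=\phi$, and \emph{unknown} if we are only told that $\phi_0\in[\phi/2,\phi]$. For a station $s_0$ and a target $T$, the minimax risk is
\[
\mR(T)=\inf_{\widehat T}\sup E\,|\widehat T-T(s_0)| .
\]
The infimum is over all estimators. The supremum is over the surfaces, and over $\phi_0$ when it is unknown. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $d$, $\phi$ or $s_0$.

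\section{A Spatial Partitioning Approach}\label{s:method}

The construction uses large constants $A,\nu_0$ and small constants $w,\eta$, which are fixed in Appendix \ref{a:upper}.

\subsection{Single-Station Moments}\label{ss:pilot}

Choose $x_0>0$ with $1+3\kappa x_0>1/2$ on $\mK$. Let $g=(g_1,g_2,g_3)$, where $g_j(x)$ is the length of $[0,x]\cap[(j-1)x_0,jx_0]$. By Lemma \ref{l:pilot}, there is a smooth compactly supported map $\Gamma$ with $\Gamma\{E_\theta g(X)\}=\theta$ on $\mK$.

Let $\bar g(s)$ be the average of $g\{X(s)\}$ over the first $\lfloor n/3\rfloor$ years. Throughout, polynomials have degree at most $\lceil\beta\rceil-1$. Put $h_{\mathrm F}=(nd_e)^{-1/(2\beta+2)}$. If $h_{\mathrm F}$ exceeds a large constant times $d_e^{-1/2}$, let $\widetilde g(s)$ be the least squares polynomial fit to $\bar g$ on a square of side $h_{\mathrm F}$ containing $s$. Otherwise let $\widetilde g=\bar g$.

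We estimate $m(s)$ by the first coordinate of $\Gamma\{\widetilde g(s)\}$. If $\nu\le\nu_0$, then $\eS\asymp\eF$, and we use $\Gamma\{\widetilde g(s)\}$ for all three parameters. From now on $\nu>\nu_0$.

\subsection{Partitioning the Spatial Domain}

Put
\[
a=(\Delta/\phi)^{\alpha/2},\qquad H_*=\nu^{\alpha/(4+2\alpha)},\qquad
h=\max\{(nd)^{-1/(2\beta+2)},\ \Delta H_*\},\qquad H=h/\Delta .
\]
Then $\eS=1/(H\sqrt n)$. We call the records \emph{short} if the first term attains the maximum defining $h$, and \emph{long} otherwise.

Let $J=\lceil\eta^{-1}\max(1,h/\phi)\rceil$ and $b=\lfloor H/J\rfloor$. Take a square window of $Jb\times Jb$ stations containing $s_0$. Partition it into $K=J^2$ blocks of $b\times b$ stations, and choose a central station $s_B$ in each block $B$. Let $P(s)$ be the vector of monomials in $(s-s_0)/h$. We identify a polynomial $p$ with its coefficient vector, whose norm is $|p|$.

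Let $\Pi$ be the least squares projection onto polynomials on the window. The pilot surface is $\widetilde\theta=\Pi\,\Gamma(\Pi\bar g)$ for short records and $\widetilde\theta=\Gamma(\bar g)$ for long records.

\subsection{Local Estimating Equations}

For a vector $z$ indexed by a block, let $\nabla^jz$ denote its $j$th differences in the first spatial coordinate, at the positions where they fit in the block. Write $\rms$ for the root mean square over those positions. With $z_*=2+\max_\mK m$, define
\begin{gather*}
R(z)=a^{-1}\rms(\nabla^3z),\qquad
\chi_\rho(z)=\operatorname{clip}\big[b\{\log R(z)-\rho\}/A\big],\\
\Omega(z)=\big(1-w^{-1}\max|z-z_*|\big)_+\big(1-H_*\max|\nabla z|\big)_+,\qquad F_\rho=\Omega\,\chi_\rho ,
\end{gather*}
where clip truncates to $[-1,1]$. The statistic $R$ measures roughness, and $\Omega$ selects blocks near the level $z_*$. Clipping limits the influence of blocks shared by several storms.

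Let $\rho_0$ be a root of $EF_\rho(Z|_B)=0$. It depends neither on the block nor on the marginal surfaces.

Arrange the remaining years in $n'$ disjoint pairs $(X_i,X_i')$. Put $X_i^0=X_i$ and $X_i^1=\max(X_i,X_i')$. For a triple of polynomials $p$ and $l\in\{0,1\}$, let
\begin{equation}\label{e:psi}
\Psi_l(p,\rho)=\frac1{n'K}\sum_{i=1}^{n'}\sum_BP(s_B)\,F_\rho\big[\{G(\widetilde\theta+p,X_i^l)-l\log2\}|_B\big].
\end{equation}
By \eqref{e:ms}, every summand has mean zero when $\widetilde\theta+p$ is replaced by the true surface and $\rho=\rho_0$. Let $(\widehat p,\widehat\rho)$ minimize
\begin{equation}\label{e:crit}
Q(p,\rho)=|\Psi_0(p,\rho)|+|\Psi_1(p,\rho)|+|p|\qquad\text{over }|p|\le1,\ |\rho|\le A .
\end{equation}
The dimension of this minimization depends only on $\beta$. Let $\widehat\kappa(s_0)$ be the third coordinate of $(\widetilde\theta+\widehat p)(s_0)$. Let $\widehat\lambda^+(s_0)$ be its second coordinate plus $\widehat\rho$; this estimates $\lambda(s_0)+\rho_0$.

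\subsection{Integration over the Domain}

If the range is known, so is $\rho_0$, and we set $\widehat\lambda=\widehat\lambda^+-\rho_0$. Otherwise we compute $\widehat\lambda^+$ at every station and replace $\rho_0$ by
\begin{equation}\label{e:pool}
\widehat\rho_0=\frac1d\sum_{s\in\mD}\Big[\widehat\lambda^+(s)-\Gamma_\lambda\{\widetilde g(s)\}-\Gamma_\lambda'\{\widetilde g(s)\}\{\bar g_2(s)-\widetilde g(s)\}\Big].
\end{equation}
Here $\Gamma_\lambda$ is the second coordinate of $\Gamma$, and $\bar g_2$ averages $g(X)$ over the years not used in $\bar g$. Finally, put $\widehat\tau=e^{\widehat\lambda}$ and $\widehat\xi=\widehat\kappa\widehat\tau$, and project $(\widehat m,\widehat\tau,\widehat\xi)$ onto $\mK$.

\begin{theorem}\label{t:upper}
Under conditions (C1)--(C3), at every station and uniformly over the model,
\[
E|\widehat m-m|\lesssim\eF,\qquad E|\widehat\kappa-\kappa|\lesssim\eS,
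\]
and
\[
E|\widehat\tau-\tau|+E|\widehat\xi-\xi|\lesssim
\begin{cases}\eS&\text{if the range is known,}\\ \eS+(nd_e)^{-1/2}&\text{if the range is unknown.}\end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{a:upper}.

\section{Minimax Optimality}\label{s:lower}

\subsection{Lower Bounds}

No method, including one based on the full likelihood, can improve on these orders.

\begin{theorem}\label{t:lower}
Under conditions (C1)--(C3), $\mR(m)\asymp\eF$ and $\mR(\xi/\tau)\asymp\eS$, whether or not the range is known. Moreover,
\[
\mR(\tau)\asymp\mR(\xi)\asymp
\begin{cases}\eS&\text{if the range is known,}\\ \eS+(nd_e)^{-1/2}&\text{if the range is unknown.}\end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{a:lower}. The theorem covers a fixed domain ($\phi\asymp1$), an increasing domain ($\phi\asymp\Delta$), and all regimes between them. For example, take $\beta=2$, $\phi=d^{-1/4}$ and $n\asymp\log d$, with unknown range. Up to logarithms, the errors are $d^{-1/6}$ for the frequency, $d^{-1/4}$ for the shape and $d^{-1/3}$ for $\xi/\tau$.

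The level with return period about $e^z$ is $u+x_z$, where $x_z=\tau\{e^{\xi(z-m)}-1\}/\xi$.

\begin{corollary}
Suppose also that $\xi>0$ on $\mK$. Uniformly in $z\ge1+\max_\mK|m|$,
\[
\mR(\log x_z)\asymp\eF+z\,\mR(\xi).
\]
\end{corollary}

\begin{proof}
On $\mK$, the derivatives of $\log x_z$ in $-m$, $\tau$ and $\xi$ are positive and of orders $1$, $1$ and $z$. Substituting our estimators gives the upper bound. Each pair of models in Appendix \ref{a:lower} differs either in $m$ alone, or in $\tau$ and $\xi$ in the same direction. The same pairs therefore give the lower bound.
\end{proof}

The part of the error that grows with the return period is thus governed by the shape rate.

\subsection{Comparison with Working Independence}

The effective number $d_e$ does limit methods that add up single-station contributions, even in the easiest version of the problem.

\begin{theorem}\label{t:indep}
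Assume (C1), and let the surfaces be constant with $\xi\ge0$. There is a constant $C$, depending only on $\alpha$ and $\theta$, such that every sum $\Psi=\sum_{s\in\mD}f_s\{X(s)\}$ of square-integrable terms satisfies
\[
|\partial_\theta E_\theta\Psi|^2\le C\,d_e\Var_\theta(\Psi).
\]
Here $\partial_\theta E_\theta f_s$ means the covariance of $f_s$ with the single-station score.
\end{theorem}

The proof is in Appendix \ref{a:indep}. The independence likelihood with any weights, and every other unbiased estimating equation of this form, therefore has Godambe information at most $Cd_e$ per year. On a fixed domain its sandwich standard error for $\xi/\tau$ is at least of order $n^{-1/2}$, however many stations are added. In contrast, $\eS\lesssim n^{-1/2}d^{-\alpha/(4+2\alpha)}$ there, with nonparametric surfaces and an unknown range.

\section{Discussion}\label{s:disc}

A single effective sample size does not describe a max-stable field. To learn how often a threshold is exceeded, one must count storms. The distribution of excesses also affects the small-scale variation within each storm, and every station carries information about that variation. This supports the joint modeling of margins and dependence proposed by Hector and Reich (2022). It also shows that a spatially varying shape need not worsen the overall rate of such a model.

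The gain relies on the model holding down to the spacing of the stations. Our results do not cover measurement error, a nugget effect, or data that are only approximately max-stable. We have used a regular grid and bandwidths that depend on $\alpha$, $\beta$ and the order of the range. Adaptive tuning is not addressed. The constants are not optimized, and we make no claim about finite-sample performance or about the rate of local pairwise likelihood.

\appendix
\section{Appendices}

\subsection{Conditions}\label{a:cond}

\begin{enumerate}
\item[(C1)] The stations are $\mD=\{\Delta,2\Delta,\ldots,1\}^2$ with $d=\Delta^{-2}\ge4$. The exponent $\alpha\in(0,2)$ is fixed and known. The range satisfies $\phi_0\in[\phi/2,\phi]$ for a known $\phi\in(0,1]$.
\item[(C2)] The map $(m,\tau,\xi)$ sends $[0,1]^2$ into a compact box $\mK\subset\mathbb R\times(0,\infty)\times(-1/2,\infty)$ with nonempty interior. For fixed $\beta\ge2$ and $L>0$, its derivatives of orders $1,\ldots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
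\item[(C3)] We have $n\ge C_0\log d$, for a sufficiently large $C_0=C_0(\alpha,\beta,L,\mK)$.
\end{enumerate}

\subsection{Two preliminary lemmas}

Write $a(t)=(t/\phi)^{\alpha/2}$, so that $a=a(\Delta)$ and $t\lesssim a(t)$ for $t\le2$. Let $\|\cdot\|_k$ denote the $L^k$ norm. The covariance argument below is an elementary version of that of Dombry and Eyi-Minko (2012).

\begin{lemma}\label{l:storm}
Fix $c_0\in\mathbb R$. Let $S\ni s$ and $S'\ni s'$ be finite sets of diameter at most $\ell\le2\phi$.
\begin{enumerate}
\item[(i)] We have $\Lambda(\max_Sz>c_0)\lesssim1$ and
\[
\Lambda(\max_Sz>c_0,\ \max_{S'}z>c_0)\lesssim\exp\{-c(|s-s'|/\phi)^\alpha\}.
\]
The second bound also holds for the absolute covariance of two functions, bounded by one, of $\max(Z,c_0)$ on $S$ and on $S'$ respectively.
\item[(ii)] If $|s-s'|\le2\phi$, then $\|Z(s)-Z(s')\|_k\lesssim_ka(|s-s'|)$.
\item[(iii)] Write the storm attaining $Z(s)$ as $Z(s)+V$. Then $V$ is independent of $Z(s)$ and has the law of $V_s$. Call $S$ \emph{clean} if $Z=Z(s)+V$ on $S$. Then $\Pr\{S\text{ is not clean}\mid Z(s)=y\}\lesssim e^{-y}a(\ell)$, and $\Pr(S\text{ is not clean})\lesssim a(\ell)$.
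\end{enumerate}
\end{lemma}

\begin{proof}
Let $O=\max_S|V_s|$. By self-similarity and Fernique's theorem, $O/a(\ell)$ has a uniformly sub-Gaussian tail.

The first measure in (i) is at most $e^{-c_0}Ee^O$. The second is at most
\[
e^{-c_0}E\exp\{(\max_SV_s+\max_{S'}V_s)/2\}.
\]
Put $\gamma=\gamma(s-s')$. The exponent is at most $\{W(s')-W(s)\}/2-7\gamma/16+C$ plus half the oscillations of $W$ on $S$ and $S'$. H\"older's inequality with exponents $3/2,6,6$ gives the bound $C\exp(3\gamma/8-7\gamma/16)$. Deleting the storms that exceed $c_0$ on both sets makes the two functions independent. It changes them with probability at most the measure just bounded, which proves the covariance bound.

The product form of $\Lambda$ gives the law of $V$ and its independence of $Z(s)$. Part (ii) follows from $Z(s')-Z(s)\ge V(s')$ and the same inequality with $s$ and $s'$ exchanged.

Given $Z(s)=y$, the other storms form a Poisson process with intensity $\Lambda$ restricted to $z(s)<y$. Let $O'$ be an independent copy of $O$. The expected number of these storms exceeding $y+V$ somewhere on $S$ is at most $e^{-y}E(e^{O+O'}-1)\lesssim e^{-y}a(\ell)$. Finally, $Ee^{-Z(s)}=1$.
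\end{proof}

\begin{lemma}\label{l:pilot}
The map $\Gamma$ of Section \ref{ss:pilot} exists. Put $\zeta=\bar g-E\bar g$ and $e=\Gamma(\bar g)-\theta$.
\begin{enumerate}
\item[(i)] We have $\|e(s)\|_k\lesssim_kn^{-1/2}$. If $|s-s'|\le2\phi$, then $\|e(s)-e(s')\|_k\lesssim_kn^{-1/2}a(|s-s'|)$.
\item[(ii)] On a square of side $h\ge C\Delta$, we have $\max|\Pi\bar g-E\bar g|\lesssim h^\beta+\max|\Pi\zeta|$. The last term has $L^2$ norm $\lesssim\{n\max(1,h^2d_e)\}^{-1/2}$. It exceeds any fixed positive constant with probability $O(e^{-cn})$.
\end{enumerate}
In particular, $\|\widetilde g(s)-E\bar g(s)\|_2\lesssim\eF$.
\end{lemma}

\begin{proof}
The mean $E_\theta g_j(X)$ is the integral of $1-\exp\{-e^{-G(\theta,x)}\}$ over $[(j-1)x_0,jx_0]$. Suppose that $\theta$ and $\theta'$ give the same three means. Then $G(\theta,\cdot)-G(\theta',\cdot)$ has three zeros. Its derivative $(\tau+\xi x)^{-1}-(\tau'+\xi'x)^{-1}$ has two, so $(\tau,\xi)=(\tau',\xi')$ and then $m=m'$. The same argument applied to a directional derivative shows that the Jacobian is nonsingular. The mean map is therefore a diffeomorphism on a neighborhood of the parameter set. Multiplying its inverse by a smooth cutoff gives $\Gamma$.

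The variable $g\{X(s)\}$ is a bounded Lipschitz function of $\{\theta(s),Z(s)\}$. Lemma \ref{l:storm}(ii) and the Marcinkiewicz--Zygmund inequality give the bounds in (i) for $\zeta$. They pass to $e$, because $|e|\lesssim|\zeta|$ and
\[
|e(s)-e(s')|\lesssim|\zeta(s)-\zeta(s')|+|\zeta(s)||s-s'|.
\]

The projection $\Pi$ reproduces polynomials and is bounded in the maximum norm, which gives the term $h^\beta$. Each coefficient of $\Pi\zeta$ is an average over years and stations with bounded weights. By Lemma \ref{l:storm}(i), the absolute covariances of one station with all others sum to $O(\nu)$. This gives the variance bound. Hoeffding's inequality across years gives the tail bound. The last claim follows from the choice of $h_{\mathrm F}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}\label{a:upper}

Lemma \ref{l:pilot} proves the bound for $\widehat m$, and all the bounds when $\nu\le\nu_0$. Assume $\nu>\nu_0$ and write $\varepsilon=\eS$.

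We choose $A$ first, then $w$, then $\eta\le w$ and a small constant $c_1\le w$, and finally $\nu_0$ and $C_0$. Until Step 5, dependence of implied constants on $w$ or $\eta$ is shown by a subscript. The symbol $o(1)$ denotes a quantity made arbitrarily small by the choice of $\nu_0$ and $C_0$.

The definitions give $a=H_*^{-1-\alpha/2}$, $H\ge H_*$, $h=o(1)$, $b\Delta\le\eta\min(h,\phi)$ and $b\gtrsim\eta H_*$. They also give
\begin{equation}\label{e:scales}
H_*^{-2}=o(a),\qquad \Delta^2+H^{-3}\lesssim a/b,\qquad b\varepsilon\asymp(nK)^{-1/2}.
\end{equation}
For short records, $\varepsilon=h^\beta$. For long records, $h\le H^{-2/\alpha}$ and
\begin{equation}\label{e:long}
H=H_*,\qquad b\asymp\eta H,\qquad a(h)=H^{-1},\qquad n\ge h^{-2\beta}H^{-2}\ge H^{8/\alpha-2}\ge H^2 .
\end{equation}
We use the following consequence of Taylor's formula. For a smooth $f$ and a vector-valued sequence $y$,
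\begin{equation}\label{e:chain}
\nabla^3f(y)=f'(y)\nabla^3y+O\big(\|f''\|_\infty\max|\nabla y|^2\big).
\end{equation}

An \emph{observation} is a triple $(i,B,l)$ in \eqref{e:psi}. Its underlying field is $Z_i$ if $l=0$, and $\max(Z_i,Z_i')-\log2$ if $l=1$. We write $Z$ for this field restricted to $B$.

\medskip\noindent\emph{Step 1: informative observations.}
Define $\rho_G$ by $\Var(\nabla^3W)=a^2e^{2\rho_G}$, so that $|\rho_G|\lesssim1$. The correlation of $\nabla^3W$ at lattice lag $j$ is $O\{(1+|j|)^{\alpha-6}\}$, which is summable. At lag $j$ from $s_B$ we have $|\nabla^3\gamma(\cdot-s_B)|\lesssim a^2(1+|j|)^{\alpha-3}$, so this drift has root mean square $O(a^2/b)$.

Let $V$ be as in Lemma \ref{l:storm}(iii) with $s=s_B$. The variance formulas for Gaussian quadratic and linear forms give two facts. The variable $b|\log R(V)-\rho_G|$ is uniformly tight. For every deterministic array $y$,
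\begin{equation}\label{e:linear}
E\,|\operatorname{mean}(y\,\nabla^3V)|\lesssim(a/b)\rms(y).
\end{equation}

Let $\mathcal C$ be the event that $B$ is clean and
\[
\max_B|V|\le w/8,\qquad H_*\max|\nabla V|\le1/8,\qquad b|\log R(V)-\rho_G|\le A/8 .
\]
Given $Z(s_B)=y\in[z_*-1,z_*+1]$, the probability of $\mathcal C^c$ can be made smaller than any fixed $\delta_0$. For the third inequality we take $A$ large, independently of $w$. For cleanness and the first inequality we take $\eta$ small. For the second, each $\nabla V$ is Gaussian with mean and standard deviation $O(a)$, there are at most $\nu$ of them, and $1/(aH_*)$ is a positive power of $\nu$.

Call the observation \emph{informative} if $\mathcal C$ holds and $|Z(s_B)-z_*|\le w/8$. This has probability $\gtrsim w$ and implies $\Omega(Z)>1/2$. On the other hand, $E\{\Omega(Z)1_{\mathcal C^c}\}\lesssim\delta_0w$. Choose $\delta_0$, independently of $w$, so that $E(\Omega1_{\mathcal C^c})<E(\Omega1_{\mathcal C})/8$.

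The function $\rho\mapsto EF_\rho(Z)$ is continuous and nonincreasing. It is positive at $\rho_G-A/(4b)$ and negative at $\rho_G+A/(4b)$. Hence $\rho_0$ exists and lies between these points. In particular $|\rho_0|\le A$, and informative observations satisfy $|\chi_{\rho_0}(Z)|\le3/8$.

\medskip\noindent\emph{Step 2: a reference surface.}
We define $\theta^\circ=\widetilde\theta+p^\circ$, with $p^\circ$ a triple of polynomials and $\theta^\circ(s_0)=\theta(s_0)$. Put $r=\theta^\circ-\theta$.

For short records, let $\theta^\circ$ be the Taylor polynomial of $\theta$ at $s_0$, and let $\mE_1$ be the sure event. Since $\beta\ge2$,
\begin{equation}\label{e:rshort}
|\nabla^jr|\lesssim\varepsilon H^{-j},\qquad j=0,1,2 .
\end{equation}
For long records, let $p^\circ=-e(s_0)$, so that $r=e-e(s_0)$. By Lemma \ref{l:pilot} and \eqref{e:long},
\begin{equation}\label{e:rlong}
\|r(s)\|_k\lesssim_k\varepsilon,\qquad\|r(s)-r(s')\|_k\lesssim_kan^{-1/2}\quad\text{for neighboring }s,s'.
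\end{equation}
Let $\mE_1$ be the event that all these neighbor differences are at most $aH^{-2/\alpha}$. Since $H^{2/\alpha}\le n^{1/(4-\alpha)}$ and $\alpha<2$, Markov's inequality with $k$ large gives
\[
\Pr(\mE_1^c)\lesssim H^2(H^{2/\alpha}n^{-1/2})^k\lesssim n^{-1}\le\varepsilon .
\]
On $\mE_1$ we have $\max|r|\le2aH^{1-2/\alpha}\lesssim H^{-1}$.

In both cases, \eqref{e:scales} shows that on $\mE_1$,
\begin{equation}\label{e:ref}
\max|r|=o(1),\qquad|\nabla\theta^\circ|\lesssim H^{-1},\qquad|\nabla^3\theta^\circ|\lesssim a/b .
\end{equation}
Lemma \ref{l:pilot} gives $E|p^\circ|\lesssim_\eta b\varepsilon$. That lemma and Hoeffding's inequality show that $|p^\circ|\le c_1/2$ except with probability exponentially small in $n$.

\medskip\noindent\emph{Step 3: the criterion at the reference surface.}
For an observation, put $z^\circ=G(\theta^\circ,X_i^l)-l\log2$. If $\Omega(Z)+\Omega(z^\circ)>0$, let
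\[
D=|\Omega(z^\circ)-\Omega(Z)|+|\chi_{\rho_0}(z^\circ)-\chi_{\rho_0}(Z)|,
\]
and otherwise let $D=0$. We claim that
\begin{equation}\label{e:D}
D=o(1)\ \text{ on }\mE_1,\qquad E(D1_{\mE_1})\lesssim_{w,\eta}b\varepsilon .
\end{equation}

Work on $\mE_1\cap\{\Omega(Z)+\Omega(z^\circ)>0\}$. No station of $B$ is censored. Both vectors are bounded and have first differences $O(1/H_*)$. Also $z^\circ-Z=f(\theta,r,Z)$, for a fixed smooth $f$ that vanishes when $r=0$. Hence
\begin{equation}\label{e:diff}
|z^\circ-Z|\lesssim|r|,\qquad|\nabla(z^\circ-Z)|\lesssim|\nabla r|+|r|(\Delta+|\nabla Z|),
\end{equation}
and the change in $\Omega$ is $\lesssim_w\max|r|+H_*\max|\nabla r|$. As a function of $R$, or of $R^2$, $\chi_{\rho_0}$ has Lipschitz constant $O(b)$. It is constant on each side of a fixed compact subinterval of $(0,\infty)$.

For short records, apply \eqref{e:chain} to $f(\theta,\varepsilon\bar r,z)/\varepsilon$ with $\bar r=r/\varepsilon$. By \eqref{e:rshort},
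\[
|\nabla^3(z^\circ-Z)|\lesssim\varepsilon(|\nabla^3Z|+H_*^{-2}).
\]
Thus $|R(z^\circ)-R(Z)|\lesssim\varepsilon\{R(Z)+1\}$ and $D\lesssim_wb\varepsilon$. This proves \eqref{e:D}.

For long records, \eqref{e:diff} shows that $\Omega$ changes by $o(1)$ and $R$ by $O(H^{-2/\alpha})=o(1/b)$. This gives the first claim in \eqref{e:D}. By \eqref{e:rlong} with $k\ge4/\alpha$, the expected change in $\Omega$ is
\[
\lesssim_wH^{2/k}(\varepsilon+Han^{-1/2})\lesssim n^{-1/2}\asymp_\eta b\varepsilon .
\]
For $\chi_{\rho_0}$ we pass through $z'=Z+f_B^\top r$, where $f_B=\partial_rf\{\theta(s_B),0,Z(s_B)\}$ is bounded. Let $O_B$ be the smaller of one and the oscillation of $Z$ on $B$. Then
\[
|\nabla(z^\circ-z')|\lesssim|\nabla r|(h+O_B+\max|r|)+|r|(\Delta+|\nabla Z|).
\]
The fields $r$ and $Z$ are independent, and $EO_B\lesssim H^{-1}$ by Lemma \ref{l:storm}(iii). Using also Lemma \ref{l:storm}(ii) and \eqref{e:rlong}, the expectation of $|R(z^\circ)-R(z')|$ over the event considered is $O(\varepsilon)$.

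It remains to compare $z'$ with $Z$. If $B$ is not clean, use $|R(z')-R(Z)|\lesssim\rms(\nabla r)/a$. This case has probability $O(H^{-1})$, so it contributes $O(\varepsilon)$ to the expectation. If $B$ is clean, then $\nabla^3Z=\nabla^3V$ and
\[
|R(z')^2-R(Z)^2|\lesssim a^{-2}|\operatorname{mean}(\nabla^3r\,\nabla^3V)|+a^{-2}\rms(\nabla r)^2 .
\]
By \eqref{e:linear}, the right side has expectation $\lesssim b^{-1}n^{-1/2}+n^{-1}\lesssim_\eta\varepsilon$. Multiplying these bounds by the Lipschitz constant $O(b)$ completes \eqref{e:D}.

If every $z^\circ$ in $\Psi_l(p^\circ,\rho_0)$ is replaced by $Z$, the sum has mean zero. By Lemma \ref{l:storm}(i), its variance is $\lesssim_\eta(nK)^{-1}$. Hence $Q^\circ=Q(p^\circ,\rho_0)$ satisfies
\begin{equation}\label{e:Q}
E(Q^\circ1_{\mE_1})\lesssim_{w,\eta}b\varepsilon .
\end{equation}

Call an observation \emph{active} if $|Z(s_B)-z_*|\le2w$. Let $\mE$ be the event that $\mE_1$ holds, $Q^\circ\le c_1$, the fraction of active observations is at most $Cw$, and
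\begin{equation}\label{e:gram}
\frac1{n'K}\sum_{i,B}1\{(i,B,l)\text{ is informative}\}\,P(s_B)P(s_B)^\top\succeq cwI,\qquad l=0,1 .
\end{equation}
The constants $c,C$ can be chosen independently of $w$ and $\eta$. Apply Hoeffding's inequality across pairs of years, with Steps 1 and 2 and the first claim in \eqref{e:D}. It shows that $\Pr(\mE_1\setminus\mE)$ is exponentially small in $n$. Since $\varepsilon\ge(nd)^{-1/2}$, condition (C3) gives $\Pr(\mE^c)\lesssim\varepsilon$.

\medskip\noindent\emph{Step 4: separation.}
Work on $\mE$. Put $p=\widehat p-p^\circ=(p_m,p_\lambda,p_\kappa)$, $\delta=\widehat\rho-\rho_0$ and
\[
q=(q_\lambda,q_\kappa)=(p_\lambda+\delta,\ p_\kappa).
\]
The errors of $\widehat\lambda^+$ and $\widehat\kappa$ are $q_\lambda(s_0)$ and $q_\kappa(s_0)$. Minimality in \eqref{e:crit} gives $Q(\widehat p,\widehat\rho)\le Q^\circ$, so $|p|\le2Q^\circ\le2c_1$. We show that
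\begin{equation}\label{e:sep}
b|q|\lesssim_wQ^\circ .
\end{equation}
This is immediate if $|p|\ge wb|q|$, so assume $|p|<wb|q|$.

For $t\in[0,1]$ put $\theta_t=\theta^\circ+tp$ and $\rho_t=\rho_0+t\delta$. For each observation put $z_t=G(\theta_t,X_i^l)-l\log2$, $\Omega_t=\Omega(z_t)$ and $\chi_t=\chi_{\rho_t}(z_t)$. If $c_1$ is small, $\Omega_t$ vanishes for all $t$ unless the observation is active.

Let $U(\theta,z)$ be $\partial_\theta G(\theta,x)$, evaluated at the $x$ for which $G(\theta,x)=z$. Since $\log\partial_xG=-\lambda-\log(1+\kappa x)$,
\[
U=(1,\ m-z,\ U_\kappa),\qquad\partial_zU_\kappa=-\frac{x}{1+\kappa x}.
\]
Let $k_l$ be the value of $x/(1+\kappa x)$ at $\theta(s_0)$ and $z=z_*+l\log2$. These two numbers are bounded, and $k_1-k_0\gtrsim1$. For the observation $(i,B,l)$ put
\[
v=q_\lambda(s_B)+k_lq_\kappa(s_B).
\]

Where $\Omega_t>0$, we have $\dot z_t=p^\top U(\theta_t,z_t+l\log2)$. By \eqref{e:ref}, $|\dot z_t|+H_*|\nabla\dot z_t|\lesssim|p|$. Thus $|\dot\Omega_t|\lesssim_w|p|$, and
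\begin{equation}\label{e:path}
\Omega_1\chi_1-\Omega_0\chi_0=\int_0^1\Omega_t\dot\chi_t\,dt+O_w(|p|).
\end{equation}

The integrand vanishes almost everywhere unless $\Omega_t>0$ and $|\chi_t|<1$. In that case $R(z_t)\asymp1$. Decompose
\[
\dot z_t=\delta z_t+\{p_m+\delta(l\log2-m_t)\}+\{q_\lambda U_\lambda+q_\kappa U_\kappa\}.
\]
We have $|\delta|\le|p|+|q|$. By \eqref{e:scales} and \eqref{e:ref}, the first braced term has third differences $O\{(|p|+|q|)a/b\}$.

The second braced term is a smooth function of $\{(s-s_0)/h,\theta_t,z_t\}$, with derivatives $O(|q|)$. These arguments have first differences $O(1/H_*)$. Its derivative in $z_t$ is $-v+O(w|q|)$ throughout the block, because $|z_t-z_*|\le w$, $b/H\le w$ and $|\theta_t-\theta(s_0)|\lesssim w$. By \eqref{e:chain}, its third differences equal
\[
\{-v+O(w|q|)\}\nabla^3z_t+O\{|q|(a/b+H_*^{-2})\}.
\]
The term $\delta z_t$ contributes exactly $\delta$ to the derivative of $\log R(z_t)$, which cancels $\dot\rho_t$. Using $|p|<wb|q|$ and \eqref{e:scales}, we obtain
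\begin{equation}\label{e:speed}
\Big|\frac{d}{dt}\{\log R(z_t)-\rho_t\}+v\Big|\le C_1w|q|,
\end{equation}
where $C_1$ does not depend on $w$.

Put $M=\min(1,b|q|)$ and $I=-v\int_0^1\Omega_t\dot\chi_t\,dt$. Inactive observations have $I=0$. For active ones there are two cases.

Suppose that $|v|\ge2C_1w|q|$. By \eqref{e:speed}, $\chi_t$ moves in the direction of $-v$, with speed at least $b|v|/(2A)$, whenever $\Omega_t>0$ and $|\chi_t|<1$. Thus $I\ge0$. If the observation is informative, then \eqref{e:D} gives $|\chi_0|\le1/2$, and $\Omega_t\ge1/4$ for all $t$ when $c_1$ is small. Since $|v|\lesssim|q|$,
\[
I\gtrsim|v|\min(1,b|v|)\gtrsim Mv^2/|q| .
\]

Suppose instead that $|v|<2C_1w|q|$. The integral is $O(b|q|)$ by \eqref{e:speed}, and $O(1)$ by \eqref{e:path}. Hence $|I|\lesssim w|q|M$.

Now average over $(i,B)$ and sum over $l$. By \eqref{e:gram} and $k_1-k_0\gtrsim1$, the informative observations contribute $\gtrsim w|q|^2$ to the average of $v^2$. The active observations have frequency $O(w)$. The average of $I$ is therefore at least $(cw-Cw^2)|q|M$. Fix $w$ so small that this is at least $cw|q|M/2$.

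By \eqref{e:path}, the same average equals
\[
-\sum_{l=0}^1(q_\lambda+k_lq_\kappa)^\top\{\Psi_l(\widehat p,\widehat\rho)-\Psi_l(p^\circ,\rho_0)\}+O_w(|q||p|)\ \lesssim_w\ |q|Q^\circ .
\]
Hence $M\lesssim_wQ^\circ\le c_1$. For small $c_1$ this forces $M<1$, so $M=b|q|$ and \eqref{e:sep} follows.

\medskip\noindent\emph{Step 5: conclusion.}
The estimators are bounded and $\Pr(\mE^c)\lesssim\varepsilon$. By \eqref{e:Q} and \eqref{e:sep}, at every station,
\[
E|\widehat\kappa-\kappa|+E|\widehat\lambda^+-\lambda-\rho_0|\lesssim\varepsilon .
\]
This proves the bound for $\widehat\kappa$, and all the bounds for a known range.

In \eqref{e:pool}, the two subtracted terms add up to
\[
\lambda(s)+\Gamma'_\lambda\{\widetilde g(s)\}\{\bar g_2(s)-E\bar g(s)\}+O(|\widetilde g(s)-E\bar g(s)|^2).
\]
Given $\widetilde g$, the spatial average of the middle term has mean zero. Its variance is $O\{1/(nd_e)\}$ by Lemma \ref{l:storm}(i). The last term has expectation $O(\eF^2)$, and $\eF^2\le(nd_e)^{-1/2}$. Thus $E|\widehat\rho_0-\rho_0|\lesssim\varepsilon+(nd_e)^{-1/2}$, which proves the remaining bound. \qed

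\subsection{Proof of Theorem \ref{t:lower}}\label{a:lower}

Only the lower bounds remain. Two Poisson laws with intensities $\Lambda_0,\Lambda_1$ have Hellinger affinity $\exp(-\|\sqrt{\Lambda_0}-\sqrt{\Lambda_1}\|^2/2)$. Suppose that one year of data in each of two models is the same function of such a process, and that $\|\sqrt{\Lambda_0}-\sqrt{\Lambda_1}\|^2\lesssim1/n$. By Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), the minimax risk is then at least a constant times the difference between the two targets.

We start from constant surfaces at an interior point of $\mK$ with $\xi\ne0$, and from $\phi_0=\phi$. Let $\psi_h(s)=\psi\{(s-s_0)/h\}$, where $\psi$ is smooth, $0\le\psi\le1$, $\psi(0)=1$, and $\psi$ is supported in the unit disc. In Steps 1--3 we enlarge the grid to cover the support of $\psi_h$, which only adds data.

\medskip\noindent\emph{Step 1: moving the storms.}
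On a finite set of stations, $\Lambda$ has density $e^{-\Phi}$, where $\Phi$ is quadratic. Its Hessian $\Theta$ satisfies
\[
y^\top\Theta y=\sup\Big\{(c^\top y)^2/\Var(c^\top W):\ c\ne0,\ \textstyle\sum_jc_j=0\Big\}.
\]
In lattice units, $W$ has spectral density proportional to $a^2|\omega|^{-2-\alpha}$. Extend $y$ by zero. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:sob}
y^\top\Theta y\lesssim a^{-2}\int_{[-\pi,\pi]^2}|\omega|^{2+\alpha}|\widehat y(\omega)|^2d\omega
\lesssim a^{-2}\sum_{e}\sum_{k\ge1}k^{-3-\alpha}\sum_j|y_{j+ke}-2y_j+y_{j-ke}|^2 ,
\end{equation}
where $e$ runs over the two coordinate vectors. The second inequality holds because $\sum_kk^{-3-\alpha}\sin^4(kx/2)\gtrsim|x|^{2+\alpha}$ for $|x|\le\pi$. For $H=h/\Delta\ge1$ it yields
\begin{equation}\label{e:bump}
\psi_h^\top\Theta\psi_h\lesssim a^{-2}H^2\sum_kk^{-3-\alpha}\min(1,k/H)^4\lesssim(\phi/h)^\alpha .
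\end{equation}

Let $v_t$ be smooth bounded vector fields with bounded derivatives, vanishing when all coordinates lie below a fixed level. Let $T_t$ be their flow, and let $\Lambda_t$ be the image of $\Lambda$ under $T_t^{-1}$. The logarithmic derivative of its density in $t$ is $(\operatorname{div}v_t-v_t^\top\Phi')\circ T_t$. Hence
\begin{equation}\label{e:hell}
\|\sqrt{\Lambda_t}-\sqrt\Lambda\|^2\le t^2\sup_{t'\le t}\mathcal I(v_{t'}),
\end{equation}
where
\[
\mathcal I(v)=\int(\operatorname{div}v-v^\top\Phi')^2d\Lambda=\int\big[\operatorname{tr}\{(v')^2\}+v^\top\Theta v\big]d\Lambda
\]
and $v'$ is the Jacobian matrix. The last identity is the usual one for the Gaussian divergence, and follows from two integrations by parts. These are justified because polynomials are $\Lambda$-integrable on the support of $v$.

\medskip\noindent\emph{Step 2: scale and shape.}
Take $h=\max\{(nd)^{-1/(2\beta+2)},\Delta\nu^{\alpha/(4+2\alpha)}\}$. Then $(\phi/h)^\alpha\le H^2$ and $\eS=1/(H\sqrt n)\le h^\beta$. Keep $m$ fixed and replace $(\tau,\xi)$ by $(\tau,\xi)-t\psi_h(c_\tau,c_\xi)$, where $c_\tau,c_\xi>0$ and $c_\xi\tau\ne c_\tau\xi$. Call the resulting surface $\theta_t$. It satisfies (C2) for $0\le t\le c\eS$. Each of $\tau$, $\xi$ and $\xi/\tau$ changes at $s_0$ by an amount of order $t$.

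For fixed $x$, the value $z=G\{\theta_t(s),x\}$ moves with velocity
\[
\psi_h(s)\Big\{c_\tau\frac{1-e^{-\xi y}}{\xi\tau}+c_\xi\frac{\xi y-1+e^{-\xi y}}{\xi^2}\Big\},\qquad y=z-m,
\]
where $\tau$ and $\xi$ are evaluated at $(t,s)$. This is zero at $y=0$ and nonnegative for $y>0$. Multiply it by a smooth cutoff in $z$ that equals one on $[m,N]$ and vanishes outside $[m-1,N+1]$. Call the product $v_t(s,z)$, and use it as the coordinate of the vector field at $s$.

The flow is increasing in each coordinate separately, so it commutes with maxima. It fixes $m$, and its inverse maps $[m,N]$ into itself. The data under $\theta_t$ therefore agree with the data computed under $\theta_0$ from storms with intensity $\Lambda_t$, unless $Z>N$ at some station. That event has vanishing probability as $N\to\infty$, and the bounds below do not depend on $N$.

Since $\xi>-1/2$, there is $\vartheta\in(0,1/2)$ with
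\[
|v_t|+|\partial_zv_t|+h^2|\partial_s^2v_t|\lesssim e^{\vartheta z}1\{z>m-1\}.
\]
The Jacobian is diagonal, so the trace term in $\mathcal I(v_t)$ is $O(H^2)$.

Split each second difference in \eqref{e:sob}, centered at $s$, into a second difference in space at the fixed value $z(s)$ and two terms of the form $v_t\{s',z(s')\}-v_t\{s',z(s)\}$. The first part contributes $O\{(\phi/h)^\alpha\}$, as in \eqref{e:bump}. For the other terms,
\[
\int\big[v_t\{s',z(s')\}-v_t\{s',z(s)\}\big]^2d\Lambda\lesssim\gamma(s-s')=a^2k^\alpha .
\]
To see this, note that the integral is always $O(1)$. When $\gamma(s-s')\le1$, bound the integrand by a constant times $\{z(s')-z(s)\}^2e^{2\vartheta z(s)}1\{z(s)>m-1\}$ plus the same expression with $s$ and $s'$ exchanged. Then use the product form of $\Lambda$ at $s$ and at $s'$.

For each $k$, only $O(H^2)$ centers contribute. Hence
\[
\mathcal I(v_t)\lesssim H^2+(\phi/h)^\alpha+H^2\sum_kk^{-3}\lesssim H^2 .
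\]
Taking $t=c\eS$ in \eqref{e:hell} gives the lower bound $\eS$ for $\tau$, $\xi$ and $\xi/\tau$.

\medskip\noindent\emph{Step 3: frequency.}
Take $h=\max(h_{\mathrm F},d_e^{-1/2})$. Then $h\ge\max(\phi,\Delta)$ and $\eF=(nh^2d_e)^{-1/2}\le h^\beta$. Replace $m$ by $m+t\psi_h$ with $t=c\eF$. This has the same effect on the data as subtracting $t\psi_h$ from every storm.

Let $S(z)=N^{-1}\log\sum_se^{Nz(s)}$, summed over the stations in the support of $\psi_h$. Take $N$ so large that $S$ is within $1/2$ of the maximum. Let $v(z)=\psi_h\,\omega\{S(z)\}$, where $\omega$ increases smoothly from zero at $m-3$ to one at $m-2$. For $t\le1$, the inverse flow subtracts $t\psi_h$ from every storm that exceeds $m$ on the support. The other storms stay below $m$ there and are unchanged elsewhere. So $\Lambda_t$ generates the required data.

The Jacobian has rank one, and the gradient of $S$ is a probability vector. Hence $\operatorname{tr}\{(v')^2\}\lesssim1$. By \eqref{e:bump}, $v^\top\Theta v\lesssim1$. The stations in the support can be covered by $O(h^2d_e)$ sets of diameter at most $2\phi$. By Lemma \ref{l:storm}(i), $v$ vanishes outside a set of $\Lambda$-measure $O(h^2d_e)$. Thus $\mathcal I(v)\lesssim h^2d_e$, and \eqref{e:hell} gives $\mR(m)\gtrsim\eF$.

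\medskip\noindent\emph{Step 4: unknown range.}
If $\nu=1$, then $(nd_e)^{-1/2}\le\eS$ and Step 2 suffices. Assume $\phi>\Delta$. For $t\ge1$ near one, take the constant parameters $(m,\tau/t,\xi/t)$ and the range $t^{-2/\alpha}\phi$.

Replace each storm $z$ by $m+(z-m)/t$. The data are then a fixed function of the storms. For any station $s$, the height $y=z(s)-m$ now has intensity $te^{-m-ty}$. The increments are $W(\cdot)-W(s)-t\gamma(\cdot-s)$, whose covariance does not depend on $t$.

The data depend on a storm only through $z^+=(z-m)_+$ on $\mD$. For a set $E$ of stations containing $s$, the score at $t=1$ of the intensity of $z|_E$ is $S_E=1-y-N_E$. Here $N_E$ is centered Gaussian with variance $\gamma(\cdot-s)^\top\Theta_E\gamma(\cdot-s)$, and $\Theta_E$ is the matrix $\Theta$ for $E$. We show that the information in $z^+$ satisfies
\begin{equation}\label{e:info}
\int_{z^+\ne0}E(S_\mD\mid z^+)^2\,d\Lambda\lesssim d_e .
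\end{equation}
Rescaling gives the same bound at every $t$ near one. Taking $t-1=c(nd_e)^{-1/2}$ then finishes the proof.

Cover $\mD$ by $O(d_e)$ sets of stations with diameter at most $2\phi$. Fix one of them, choose $s$ in it, and restrict $\Lambda$ to storms that exceed $m$ on it. This restriction is determined by $z^+$ and has mass $O(1)$. It suffices to bound its contribution to \eqref{e:info} by a constant. Norms and conditional expectations below refer to this finite measure.

Let $E_k$ be the stations within $2^{k+1}\phi$ of $s$. Let $\mF_k$ be generated by $z|_{E_k}$, and put $S_k=S_{E_k}=E(S_\mD\mid\mF_k)$. The product of $|s|^\alpha$ and a smooth compactly supported cutoff has Fourier transform $O\{(1+|\omega|)^{-2-\alpha}\}$. The spectral representation, the Cauchy--Schwarz inequality and scaling therefore give $\Var(N_{E_k})\lesssim2^{k\alpha}$. With the tail bound for $O$ in the proof of Lemma \ref{l:storm}, this yields $\|S_k\|_4\lesssim2^{k\alpha/2}$.

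Let $B_k$ be the event that the storm exceeds $m$ at a station outside $E_k$. By Lemma \ref{l:storm}(i), $\Lambda(B_k)\lesssim\exp(-c2^{k\alpha})$. Put $D_k=S_{k+1}-S_k$ and $\pi_k=E(1_{B_k}\mid\mF_k)$. On $B_k^c$, the vector $z^+$ is determined by $z|_{E_k}$. Since $E(D_k\mid\mF_k)=0$,
\[
E(D_k\mid\mF_k,z^+)=-\frac{E(D_k1_{B_k}\mid\mF_k)}{1-\pi_k}\qquad\text{on }B_k^c .
\]
Use this identity where $\pi_k\le1/2$. The remaining set $B_k\cup\{\pi_k>1/2\}$ has measure at most $3\Lambda(B_k)$, and there we use Jensen's inequality. By H\"older's inequality,
\[
\|E(D_k\mid z^+)\|_2\le\|E(D_k\mid\mF_k,z^+)\|_2\lesssim\|D_k\|_4\Lambda(B_k)^{1/4}\lesssim2^{k\alpha/2}\exp(-c2^{k\alpha}).
\]
These bounds are summable, and $\|S_0\|_2\lesssim1$. This proves \eqref{e:info}. \qed

\subsection{Proof of Theorem \ref{t:indep}}\label{a:indep}

Let $\mathcal Q$ be the span of $1$, $z$ and $e^{-\xi z}$, with $z^2$ in place of the last function if $\xi=0$. The storm excesses at one station have intensity $e^{-G}\partial_xG$. Its logarithmic derivative in any coordinate of $\theta$ is a function $q\in\mathcal Q$ of $z=G(\theta,x)$. Regard $f_s$ as a function of $Z(s)$ that is constant below $m$. By the Mecke formula (Last and Penrose, 2018, Chapter 4), the corresponding derivative of $E_\theta f_s$ is
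\begin{equation}\label{e:mecke}
\int_m^\infty E\big[f_s\{\max(Z(s),z)\}-f_s\{Z(s)\}\big]q(z)e^{-z}dz .
\end{equation}

Let $S=\sup_{\mathbb R^2}V_s\ge0$. Its law depends only on $\alpha$. Gaussian concentration on dyadic annuli shows that it has all moments. The map $q^*\mapsto Eq^*(\cdot+S)$ is triangular on $\mathcal Q$ with nonzero diagonal. Choose $q^*\in\mathcal Q$ with image $q$, and put
\[
N=\sum_jq^*\big(\sup_{\mathbb R^2}z_j\big)\,1\{\max_\mD z_j>m\}.
\]
Cover $\mD$ by $O(d_e)$ sets of diameter at most $2\phi$. Each contributes at most
\[
E\int1\{y+O>m\}\,q^*(y+S)^2e^{-y}dy\lesssim1
\]
to $\Var(N)$, where $O$ is as in the proof of Lemma \ref{l:storm}. Hence $\Var(N)\lesssim d_e$.

The Mecke formula and the product form of $\Lambda$ at $s$ show that the covariance of $f_s\{Z(s)\}$ with $N$ equals \eqref{e:mecke}, for every station $s$. The derivative of $E_\theta\Psi$ is therefore the covariance of $\Psi$ with $N$. The Cauchy--Schwarz inequality completes the proof. \qed

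\end{document}
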